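# THE NUMBER OF LAGRANGEAN RELAXATIONS NEEDED TO REACH THE CONVEX HULL BOUND

Claude

*Autonomous unpublished manuscript*

## Abstract

Geoffrion proved that some Lagrangean relaxation of a bounded mixed integer linear program attains the value of the convex hull relaxation, provided the latter is feasible. We determine how many relaxations must be solved to reach this value exactly. Suppose that $m$ constraints are dualized and that there are $p$ 0-1 variables. The undualized constraints on the 0-1 variables alone are accessible only by solving relaxations. All other data are known, and all other computation is free.

For $m\ge2$ and $p\ge\max\{5,3\log_2m\}$, the worst-case number of relaxations is $\Theta(m^2p)$, for deterministic and randomized methods alike. The main contribution is the lower bound, which is larger by a factor of order $m$ than the one given by the classical construction of Nemirovsky and Yudin. It holds even when there is no duality gap and the optimal value is known. For pure 0-1 programs in $n$ variables with $m\le n/(4\log_2n)$, we prove a lower bound of order $mn/\log n$.

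## 1. INTRODUCTION

Consider the mixed integer linear program

$$\text{(P)}\qquad \underset{x\ge0}{\text{Minimize}}\ \ cx\quad\text{subject to}\quad Ax\ge b,\ \ Bx\ge d,\ \ x_j\text{ integer},\ j\in I,$$

where $A$ has $m$ rows. Let $X$, assumed nonempty and bounded, be the set of points that satisfy every requirement except possibly $Ax\ge b$. Each $\lambda\ge0$ gives a Lagrangean relaxation

$$(\mathrm{PR}_\lambda)\qquad \underset{x\in X}{\text{Minimize}}\ \ cx+\lambda(b-Ax).$$

With $v(\cdot)$ for optimal value and $\mathrm{Co}$ for convex hull, the associated dual and convex hull problems are

$$\text{(D)}\qquad \underset{\lambda\ge0}{\text{Maximize}}\ \ v(\mathrm{PR}_\lambda),$$

$$(\mathrm P^*)\qquad \text{Minimize}\ \ cx\quad\text{subject to}\quad Ax\ge b,\ \ x\in\mathrm{Co}(X).$$

The central assertion of Geoffrion's Theorem 1 in [9] is that, if $(\mathrm P^*)$ is feasible, some $\lambda^*\ge0$ satisfies

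$$v(\mathrm{PR}_{\lambda^*})=v(\mathrm D)=v(\mathrm P^*).\tag{1}$$

This is an existence statement. Since $\mathrm{Co}(X)$ is seldom available explicitly, $\lambda^*$ is usually sought by solving one relaxation after another. Our purpose is to sharpen (1) by finding, up to a constant factor, how many relaxations this takes.

Earlier work has developed (1) in two directions. Dey, Meunier and Morán [8] study its validity for unbounded and irrational sets, which will not concern us. The other direction is algorithmic:

- Cutting-plane methods solve (D) with a number of relaxations that depends on the length of the data (Bertsimas and Orlin [4]).
- For linear programs given by an oracle, Dadush, Végh and Zambelli [7] replace this length by a condition number.
- Parametric search is strongly polynomial for fixed $m$ when the relaxations are solved by a suitable algorithm (Norton, Plotkin and Tardos [14]).
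- The related one-parameter ratio problem in $n$ 0-1 variables can be solved with $O(n\log n)$ subproblems (Dadush, Koh, Natura and Végh [6]).

The closest lower bound known to us is that of Nemirovsky and Yudin [13], which Braun, Guzmán and Pokutta [5] analyze for randomized methods as a string-guessing game. It hides a string of length $L$ in each of $m$ coordinates, draws on about $m2^L$ affine functions, and forces order $mL$ evaluations. In our setting this gives at most order $mp$. The bounds of Maass and Turán [11] for learning halfspaces on a grid have the same form, namely dimension times the logarithm of the number of points. We show that the correct order is $m^2p$.

No novelty is claimed for the tools behind the upper bound. They are the Helly argument for small bases (see Amenta [1]) and cutting at centerpoints (see [11] and Basu and Oertel [3]). The lower bound uses hidden strings as in [13] and [5], homogenized as in the disjunctive formulation of Balas [2]. The new ingredient is a nesting that makes every pair of multipliers carry, on average, order $m$ independent searches. This costs only $O(\log m)$ extra 0-1 variables.

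Sec. 2 states the main theorem and proves the upper bound. Sec. 3 proves the lower bound. Sec. 4 treats pure 0-1 programs, and Sec. 5 records what remains open.

### 1.1 Three Examples

The lower bounds apply to every method that learns about $X$ by solving relaxations. Three familiar cases follow.

*Example 1.* Subgradient ascent, as used by Held and Karp [10], moves $\lambda$ along $b-Ax$, where $x$ solves the latest relaxation. Bundle methods also use the earlier solutions.

*Example 2.* Dantzig–Wolfe column generation takes $\lambda$ from the dual of a restricted master problem, with or without stabilization. Its pricing problem is $(\mathrm{PR}_\lambda)$.

*Example 3.* Ellipsoid and center-of-gravity methods take $\lambda$ at a center of the region not yet excluded.

### 1.2 Notation and assumptions

Write $z=(x_j)_{j\in I}$ for the integer part of $x$. The system $Bx\ge d$ consists of *known* constraints, which include upper bounds on all variables, and *hidden* constraints, which involve $z$ alone. The *known data* are $A,b,c,I$ and the known constraints. Some prior knowledge is natural here: for a completely unknown polyhedron given by a separation oracle, no bound in terms of dimension alone is possible [7, Proposition 1.1].

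Let $X_z$ be the polytope of points $x\ge0$ that have integer part $z$ and satisfy the known constraints. Let $\mathcal Z$ be the set of $z$ with $X_z\ne\emptyset$, and let $N\ge2$ be an upper bound on $|\mathcal Z|$. When the integer variables are $p$ 0-1 variables we take $N=2^p$. The hidden constraints select a nonempty set $Z\subseteq\mathcal Z$, and $X=\bigcup_{z\in Z}X_z$.

A *rule* receives the known data and chooses multipliers $\lambda^1,\lambda^2,\ldots\ge0$ adaptively, possibly at random. After each choice, a subroutine returns an optimal solution of the corresponding relaxation. Only these calls are counted. The rule *attains* $v(\mathrm D)$ if $v(\mathrm{PR}_{\lambda^t})=v(\mathrm D)$ for some $t$. A rule allowed to name a final multiplier without evaluating it would save at most one call.

The upper bound allows the subroutine to break ties arbitrarily. In the lower bounds it returns the optimal solution with lexicographically least $z$.

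As in [9], a bar over a problem means that integrality is dropped, and $\bar\lambda$ is an optimal multiplier vector for $Ax\ge b$ in $(\bar{\mathrm P})$.

## 2. THE NUMBER OF RELAXATIONS

Let $Q(m,p)$ be the least $T$ with the following property. For all known data with $m$ dualized rows and $p$ integer variables, all of them 0-1, some rule making at most $T$ calls attains $v(\mathrm D)$ with probability at least $2/3$ whenever $(\mathrm P^*)$ is feasible.

**Theorem 1.** *In the setting of Sec. 1.2, the following hold.*

**A.** *There is a deterministic rule that makes at most*
$$\min\{N+1,\ \lceil(m+1)^2\ln N\rceil\}$$
*calls and decides whether $(\mathrm P^*)$ is feasible. If it is, the rule finds an optimal solution of $(\mathrm P^*)$, and one of the multipliers it tries satisfies (1).*

**B.** *Let $m\ge2$, $p\ge5$ and $N=2^p$. There is a family of mixed 0-1 programs with $m$ dualized rows, $p$ 0-1 variables and common known data, all having $v(\mathrm P)=0$, with the following property. Every randomized rule making at most*
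$$2^{-16}\,m^2\ln(1+N/m^2)$$
*calls*

*(i) attains $v(\mathrm D)$ with probability at most $1/4$ on some member with $v(\mathrm D)=0$, and*

*(ii) correctly decides whether $v(\mathrm D)=0$ with probability at most $5/8$ on some member.*

*The known data are rational and have length polynomial in $m$ and $p$. All columns of $A$ but one have at most two nonzero entries.*

**C.** *The family in Part B can be chosen so that $v(\bar{\mathrm P})$ and the set of optimal vectors $\bar\lambda$ are the same for all members.*

**D.** *Let $m\ge2$ and $p\ge5$. Then, with absolute constants,*
$$Q(m,p)=\Theta(m^2p)\ \text{ if }p\ge3\log_2m,\qquad Q(m,p)=\Theta(2^p)\ \text{ if }p\le2\log_2m.$$
*The same orders hold for deterministic rules.*

*Proof.* Parts B and C are proved in Sec. 3. Part D follows from Parts A and B. In its first case $N/m^2\ge N^{1/3}$. In its second case we use $\ln(1+y)\ge y/2$ for $0\le y\le1$.

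We turn to Part A. For nonempty $S\subseteq\mathcal Z$, let $\theta_S(\lambda)$ and $v_S$ be the values of $(\mathrm{PR}_\lambda)$ and $(\mathrm P^*)$ when $X$ is replaced by $\bigcup_{z\in S}X_z$. An infeasible problem has value $+\infty$. These quantities are determined by the known data.

Fix a number $U$ that exceeds $cx$ on every $X_z$, and put $f_S=\min\{U,\theta_S\}$. By linear programming duality, $\theta_S$ attains the maximum $v_S$ over $\lambda\ge0$ if $v_S$ is finite, and is unbounded above otherwise. Hence $f_S$ attains the maximum $\min\{U,v_S\}$. Its maximizers form a closed convex set. Let $\lambda_S$ be the unique one of least Euclidean norm.

We claim that $\lambda_S=\lambda_{S'}$ for some $S'\subseteq S$ with $1\le|S'|\le m+1$. Put $\tau_0=f_S(\lambda_S)$ and consider these convex subsets of $\mathbb R^{m+1}$:

$$C_z=\{(\lambda,\tau):\lambda\ge0,\ \tau\le f_{\{z\}}(\lambda)\},\qquad z\in S,$$

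$$G=\{(\lambda,\tau):\tau>\tau_0\}\ \cup\ \{(\lambda,\tau_0):\|\lambda\|<\|\lambda_S\|\}.$$

They have no common point. By Helly's theorem [12], some subfamily of at most $m+2$ of them has no common point. This subfamily includes $G$, because every $C_z$ contains $(\lambda_S,\tau_0)$. Let $S'$ index its other members. Then $f_{S'}$ has maximum $\tau_0$, the point $\lambda_S$ is a maximizer, and no maximizer has smaller norm. The claim follows.

The set $\Lambda=\{\lambda_S:\emptyset\ne S\subseteq\mathcal Z\}$ therefore has at most $N^{m+1}$ elements.

The centerpoint theorem [12] states that for every nonempty finite $E\subset\mathbb R^m$ there is a point $q\in\mathrm{Co}(E)$ such that each closed halfspace containing $q$ contains at least $|E|/(m+1)$ points of $E$. Start with $E=\Lambda$. While $E$ is nonempty, take such a point as $\lambda^t$, obtain a solution $x^t$ of the relaxation, and delete from $E$ every $\lambda$ with

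$$(\lambda-\lambda^t)(b-Ax^t)\le0.$$

Each call deletes at least the fraction $1/(m+1)$ of $E$. Since $1-1/(m+1)<e^{-1/(m+1)}$, the set is empty after at most $\lceil(m+1)^2\ln N\rceil$ calls.

Let $S\subseteq Z$ consist of the integer parts of the returned solutions. The point $\lambda_S$ was deleted at some call $t$. Thus

$$\min\{U,v_S\}\le\theta_S(\lambda_S)\le cx^t+\lambda_S(b-Ax^t)\le v(\mathrm{PR}_{\lambda^t}).\tag{2}$$

If $(\mathrm P^*)$ is infeasible, then $v_S=+\infty$. If it is feasible, then $v(\mathrm{PR}_{\lambda^t})\le v(\mathrm P^*)<U$, and (2) gives

$$v_S\le v(\mathrm{PR}_{\lambda^t})\le v(\mathrm D)\le v(\mathrm P^*)\le v_S.$$

So $v_S$ decides feasibility. In the feasible case $\lambda^t$ satisfies (1), and any optimal solution of the problem defining $v_S$ is optimal in $(\mathrm P^*)$.

For the bound $N+1$, begin with $\lambda^1=0$ and then always choose $\lambda_S$, where $S$ is the set of integer parts returned so far. Within $N+1$ calls an integer part already in $S$ is returned. At that call (2) holds, and the same conclusions follow. QED

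Some comments on the theorem may be useful. The bound in Part A depends neither on the numerical data nor on the number of continuous variables. Part B(ii) concerns fathoming by value: even with an optimal incumbent in hand, it can take order $m^2p$ relaxations to learn whether the Lagrangean bound fathoms the problem. Part C shows that starting from $\bar\lambda$, the natural choice in [9], does not improve the worst case.

The proof of Part A also shows that an optimal multiplier can be named with $O(mp)$ bits. Part B therefore cannot come from counting the possible answers. Most of the calls it forces are spent on searches that turn out to lead nowhere.

## 3. A FAMILY OF DIFFICULT PROBLEMS

We construct problems for which $-v(\mathrm{PR}_\lambda)$ is the maximum of a hidden subset of a known list of affine functions, called *pieces*.

The multipliers are grouped into $k$ pairs, called *blocks*, and the pieces are arranged in $k$ levels. At each level, every block still in play hides a string of length $L$. One of these blocks is the correct one, and it is recognized only when its whole string has been found. That block then leaves play. The others receive fresh strings at a much smaller scale. Because every block still in play shrinks toward the origin, the formula for a piece never has to encode earlier discoveries. This keeps the list of pieces short.

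### 3.1 Hiding a string in one variable

Fix an integer $L\ge1$, and put $\rho=1/(4L)$ and $\gamma=\rho^L/(8L)$. For a string $s\in\{-1,1\}^i$ with $1\le i\le L$, define

$$\xi_s=\sum_{l=1}^i s_l\rho^l,\qquad \psi_s^\pm(t)=\frac{L+1-i}{2L}\Big(\pm(t-\xi_s)-2\rho^{i+1}\Big),\qquad\psi_s=\max\{\psi_s^+,\psi_s^-\}.$$

The empty string has $\xi_s=0$. A *child* of $s$ is an extension of $s$ by one symbol.

**Lemma 1.**

**A.** *If $|t|\le1$, then $\psi_s(t)\le1$. If $s$ is a nonempty prefix of $\alpha$, then $\psi_s(\xi_\alpha)\le0$.*

**B.** *Let $s$ have length less than $L$, and let $t$ be real. Then $s$ has a child $s'$ such that $\psi_{s'}(t)>\gamma$ and $\psi_{s'}(t)>\psi_{s''}(t)$ for every extension $s''$ of $s$ by two or more symbols.*

*Proof.* Part A follows from $|\xi_s|\le1/3$ and $\sum_{l>i}\rho^l\le2\rho^{i+1}$.

For Part B, let the children of $s$ have length $i$, and put $w=L+1-i$. Choose the child $s'$ for which $\xi_{s'}$ is farther from $t$, taking either in a tie. Then

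$$u:=|t-\xi_{s'}|=|t-\xi_s|+\rho^i\ge\rho^i.$$

Hence $2L\psi_{s'}(t)=w(u-2\rho^{i+1})\ge\rho^i/2>2L\gamma$.

For a longer extension $s''$ we have $|t-\xi_{s''}|\le u+2\rho^{i+1}$, so that $2L\psi_{s''}(t)\le(w-1)(u+2\rho^{i+1})$. Subtracting gives

$$2L\big(\psi_{s'}(t)-\psi_{s''}(t)\big)\ge u-(4w-2)\rho^{i+1}>0,$$

because $(4w-2)\rho<1$. QED

### 3.2 Nesting the searches

Fix $k\ge1$ with $2k\le m$, and put $\delta=\gamma/(4k)$. For $\lambda\ge0$ and $1\le j\le k$, write

$$\mu_j=\lambda_{2j-1}+\lambda_{2j},\qquad t_j=(\lambda_{2j}-\lambda_{2j-1})/\mu_j\in[-1,1],$$

with $t_j=0$ if $\mu_j=0$. Note that $\mu_j\psi_s^\pm(t_j)$ is linear in $\lambda$.

Level 0 has two pieces: the zero function, and the *sum piece*

$$\sum_{r=1}^k\delta^r-\sum_{j=1}^k\mu_j.$$

For each level $r=1,\ldots,k$ and block $j$, the list contains the following pieces, where $s$ ranges over strings of length 1 to $L$:

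$$\begin{aligned}
\text{a cap piece}\quad&\delta^r(\mu_j-\delta^r),\\
\text{search pieces}\quad&\delta^r\big(\mu_j\psi_s^\pm(t_j)-\delta^{r+1}\big),\\
\text{a stop piece}\quad&\delta^r(\gamma\mu_j-\delta^{r+1}).
\end{aligned}$$

A member of the family is specified by a permutation $\pi$ of $\{1,\ldots,k\}$, strings $\alpha_{rj}\in\{-1,1\}^L$ for $1\le r,j\le k$, and a bit $\omega$. Let $J_r=\{\pi(r),\ldots,\pi(k)\}$, with $J_{k+1}=\emptyset$. The *present* pieces are:

- the two pieces of level 0;
- for $j\in J_r$, the cap piece of $(r,j)$, and its search pieces for all nonempty prefixes of $\alpha_{rj}$;
- for $j\in J_{r+1}$, the stop piece of $(r,j)$;
- the stop piece of $(k,\pi(k))$, if $\omega=1$.

Let $F(\lambda)$ be the maximum of the present pieces. Clearly $F\ge0$.

**Lemma 2.** *Fix $\lambda\ge0$ and $1\le r\le k$, and let $j$ maximize $\mu_j$ over $J_r$. Let $V$ be the largest value at $\lambda$ among the sum piece, the cap pieces of $(i,\pi(i))$ for $i<r$, and the stop piece of $(r,j)$, whether or not the last is present. Then $V>0$, and $V$ exceeds the value of every present piece of level greater than $r$.*

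*Proof.* Put $M=\mu_j$. A present piece of level greater than $r$ belongs to a block in $J_r$. By Lemma 1.A and $\gamma\le1$, its value is less than $\delta^{r+1}M$. It is therefore enough to show that $V>0$ and $V\ge\delta^{r+1}M$.

If $M\ge\delta^r/(2k)$, then $\delta^{r+1}\le\gamma M/2$. The stop piece has value at least $\delta^r\gamma M/2\ge\delta^{r+1}M>0$.

If $M<\delta^r/(2k)$, then

$$\Big(\sum_{i=1}^k\delta^i-\sum_{l=1}^k\mu_l\Big)+\sum_{i<r}\big(\mu_{\pi(i)}-\delta^i\big)=\sum_{i=r}^k\delta^i-\sum_{l\in J_r}\mu_l>\frac{\delta^r}2.$$

One of the $r\le k$ bracketed terms on the left exceeds $\delta^r/(2k)$, and hence exceeds $M$. The corresponding piece is that term times a factor of at least $\delta^{r-1}$. Thus $V>\delta^{r+1}M\ge0$. QED

**Lemma 3.** *The minimum of $F$ over $\lambda\ge0$ is zero if $\omega=0$, and positive if $\omega=1$.*

*Proof.* Let $\omega=0$. Choose $\lambda\ge0$ so that $\mu_{\pi(r)}=\delta^r$ and $t_{\pi(r)}=\xi_{\alpha_{r,\pi(r)}}$ for every $r$. The sum piece vanishes, and the present cap pieces are nonpositive. The present search pieces of $(r,\pi(r))$ are nonpositive by Lemma 1.A. For $j\in J_{r+1}$ we have $\mu_j\le\delta^{r+1}$, so the search and stop pieces of $(r,j)$ are also nonpositive. Hence $F(\lambda)=0$.

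Let $\omega=1$. All pieces named in Lemma 2 for $r=k$ are then present, so $F>0$ throughout $\lambda\ge0$. Minimizing $F$ is a feasible and bounded linear program, so the minimum is attained and is positive. QED

### 3.3 Realization as a mixed 0-1 program

Given $m\ge2$ and $p\ge5$, set

$$\kappa=\min\{\lfloor\log_2m\rfloor-1,\ \lfloor(p-5)/2\rfloor\},\qquad k=2^\kappa,\qquad L=\lfloor(p-3)/2\rfloor-\kappa.$$

Then $\kappa\ge0$, $2k\le m$ and $L\ge1$. Moreover,

$$k^2L\ \ge\ 2^{-6}m^2\ln(1+N/m^2).\tag{3}$$

To see this, suppose first that $\kappa=\lfloor(p-5)/2\rfloor$. Then $k^2\ge N/64$, while $m^2\ln(1+N/m^2)\le N$. Otherwise $m/4<k\le m/2$ and $p\le2\kappa+2L+4$. In that case $N/m^2\le4^{L+1}$, and $m^2\ln(1+4^{L+1})\le16k^2\cdot3L$.

Group the search pieces into *types* according to their level, block, string length and sign. Give every other piece a type of its own. There are $2+2k^2(L+1)\le k^22^{L+2}$ types, so each type $h$ can be given a distinct 0-1 code $e_h$ of length $2\kappa+L+2$.

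Split the $p$ 0-1 variables as $z=(z',z'',z''')$, where $z'$ has the length of a code and $z''$ has length $L$. At least one variable is left for $z'''$. Introduce continuous variables $y_h$ and $w_{hl}$ for $1\le l\le L$. The known constraints require all variables to lie in $[0,1]$ and to satisfy

$$\sum_hy_h=1,\qquad\sum_hy_he_h=z',\qquad w_{hl}\le y_h,\qquad\sum_hw_{hl}=z''_l.\tag{4}$$

A 0-1 vector is an extreme point of the unit cube. For integer $z$, therefore, (4) forces $z'$ to be a code, $y$ to be the indicator of its type, and $w_{hl}=y_hz''_l$.

Represent a piece by the code of its type in $z'$ and, for a search piece, by $z''_l=(1+s_l)/2$ for each symbol of its string. Set all remaining components of $z$ to zero. Since $\xi_s$ is affine in $s$, the pieces of type $h$ have the form

$$g_{h0}(\lambda)+\sum_lz''_l\,g_{hl}(\lambda)$$

for fixed affine functions $g_{hl}$. Put $b=0$, and define $c$ and $A$ by the identity

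$$cx-\lambda Ax=-\sum_h\Big(y_h\,g_{h0}(\lambda)+\sum_lw_{hl}\,g_{hl}(\lambda)\Big).$$

These data have length polynomial in $m$ and $p$. Every column of $A$, except that of the sum piece, is supported in a single block.

Let $Z$ consist of the representations of the present pieces. Impose it by the hidden constraints

$$\sum_{i:\hat z_i=0}z_i+\sum_{i:\hat z_i=1}(1-z_i)\ \ge\ \tfrac12\qquad\text{for all }\hat z\in\{0,1\}^p\setminus Z.\tag{5}$$

Then $v(\mathrm{PR}_\lambda)=-F(\lambda)$. The subroutine returns a present piece of largest value, with ties broken in a fixed order on the list. By Lemma 3, $v(\mathrm D)=0$ exactly when $\omega=0$.

If $x$ represents a piece, then $Ax$ is its gradient and $-cx$ is its value at $\lambda=0$. The sum piece violates $Ax\ge0$. Every other piece has $cx\ge0$, and the zero piece is feasible with cost zero. Hence $v(\mathrm P)=0$ for every member.

When integrality is dropped, setting one component of $z'''$ to $1/2$ satisfies all of (5) and affects neither (4), $cx$ nor $Ax$. The function $v(\overline{\mathrm{PR}}_\lambda)$ is therefore the same for all members. Its maximum is $v(\bar{\mathrm P})$, and its maximizers are the vectors $\bar\lambda$. This proves Theorem 1.C.

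### 3.4 What a relaxation reveals

Choose $\pi$, the strings $\alpha_{rj}$ and $\omega$ independently and uniformly. Fix a deterministic rule that makes at most $T$ calls. We answer its calls while exposing the random data gradually.

The exposure has a current level $r$, initially 1. The values $\pi(1),\ldots,\pi(r-1)$ and all strings of earlier levels have been exposed, so $J_r$ is determined. For each $j\in J_r$, a prefix $s^j$ of $\alpha_{rj}$ has been exposed; it is empty when the level begins. Block $j$ is *complete* if $s^j$ has length $L$. The procedure below ensures that complete blocks of the current level are known to differ from $\pi(r)$.

Call the following pieces *confirmed*:

- the present pieces of levels below $r$;
- at level $r$, the cap pieces for $J_r$, the search pieces for exposed prefixes, and the stop pieces of complete blocks.

For an incomplete block $j\in J_r$, call a level-$r$ piece of that block *open* if it is the stop piece, or a search piece whose string properly extends $s^j$.

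Confirmed pieces are present, and every present piece of level at most $r$ is confirmed or open. The *leader* at $\lambda$ is the confirmed or open piece of largest value, with ties broken in the subroutine's order.

**Lemma 4.** *The leader has positive value. If it is present, it is the subroutine's answer. If it is open and belongs to block $j$, it is a search piece for a child of $s^j$.*

*Proof.* Each piece named in Lemma 2 is confirmed or open. Hence the leader is positive and exceeds every present piece of level greater than $r$. This proves the first two assertions. If the leader is open in block $j$, its positivity forces $\mu_j>0$. Lemma 1.B then rules out the stop piece and all longer extensions of $s^j$. QED

A call at $\lambda$ is answered as follows.

*Step 1.* Find the leader. If it is confirmed, return it.

*Step 2.* Otherwise let $j$ be its block, and expose the next symbol of $\alpha_{rj}$. Call this a *draw*. The draw is *successful* if the new prefix is the leader's string.

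*Step 3.* If block $j$ is now complete, expose whether $j=\pi(r)$. If so and $r=k$, halt and declare the exposure *finished*. If so and $r<k$, expose the remaining symbols of level $r$, without counting them as draws, and increase $r$ by one.

*Step 4.* If the draw was successful, return the leader found in Step 1. Otherwise go to Step 1.

By Lemma 4, every answer given before the exposure finishes is correct and has $v(\mathrm{PR}_\lambda)<0$. The procedure never examines $\omega$.

**Lemma 5.** *If $T\le k^2L/1024$, the exposure finishes during the rule's calls with probability at most $1/4$.*

*Proof.* Let $\sigma$ be the number of draws made during these calls; it is at most $k^2L$. Conditional on everything exposed earlier, each draw is successful with probability $1/2$. Each call contains at most one successful draw. Therefore

$$\mathbb E\,\sigma\le2T.\tag{6}$$

If the rule stops before the exposure finishes, continue drawing in a fixed order, applying Step 3 each time, until it does. Let $Y_r$ be the number of blocks completed by draws at level $r$.

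Conditional on the exposed data, $\pi(r)$ is always uniform among the incomplete blocks of $J_r$. Thus $Y_r$ is uniform on $\{1,\ldots,k-r+1\}$ given $Y_1,\ldots,Y_{r-1}$, and each possible vector $(Y_1,\ldots,Y_k)$ has probability $1/k!$.

The number of positive integer $k$-vectors with sum at most $y$ is $\binom{\lfloor y\rfloor}{k}\le y^k/k!$. Using $k!\ge(k/e)^k$, we obtain

$$\Pr\Big[\sum_rY_r\le\frac{k^2}{64}\Big]\le\frac{(k^2/64)^k}{(k!)^2}\le\Big(\frac{e^2}{64}\Big)^k<\frac18.$$

If the exposure finishes during the rule's calls, then $\sigma\ge L\sum_rY_r$. By (6) and Markov's inequality, this event has probability at most

$$\frac18+\Pr\Big[\sigma>\frac{k^2L}{64}\Big]\le\frac18+\frac{128\,T}{k^2L}\le\frac14.$$

QED

*Proof of Theorem 1.B.* By (3), the permitted number of calls is at most $k^2L/1024$, so Lemma 5 applies to every deterministic rule.

The event that the exposure finishes is independent of $\omega$. Given $\omega=0$, the rule cannot attain $v(\mathrm D)=0$ outside this event. It therefore attains $v(\mathrm D)$ with probability at most $1/4$.

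Outside the same event, the rule's answers are independent of $\omega$. It therefore decides whether $v(\mathrm D)=0$ correctly with probability at most $\frac14+\frac34\cdot\frac12=\frac58$.

A randomized rule is a mixture of deterministic ones, so both bounds hold for it on average over the family. Each then holds for some member. The other assertions of Part B were verified in Sec. 3.3. QED

## 4. PURE 0-1 PROGRAMS

The preceding construction needs continuous variables to carry coefficients of many different magnitudes. A single level can be built without them, because the slopes of the functions $2L\psi_s^\pm$ are small integers.

**Theorem 2.** *Let $n\ge2$ and $1\le m\le n/(4\log_2n)$. In the setting of Sec. 1.2, there is a family of feasible pure 0-1 programs with $n$ variables, $m$ dualized rows and common known data, for which conclusions (i) and (ii) of Theorem 1.B hold for every rule making at most*
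$$\frac{mn}{64\log_2n}$$
*calls. The entries of $A$ and $b$ are integers between $0$ and $n$.*

*Proof.* Let $L$ be the power of two with $n/(8\log_2n)<L\le n/(4\log_2n)$. Choose $\alpha_1,\ldots,\alpha_m\in\{-1,1\}^L$ and a bit $\omega$ independently and uniformly. The present pieces are:

- the zero function;
- $2L\psi_s^\pm(\lambda_j-1)$, for each $j$ and each nonempty prefix $s$ of $\alpha_j$;
- the constant $2L\gamma$, if $\omega=1$.

Let $F$ be their maximum. Taking $\lambda_j=1+\xi_{\alpha_j}$ and using Lemma 1.A shows that $\min_{\lambda\ge0}F=2L\gamma\omega$.

Put $g=\log_2(4L)$. Every possible piece has an integer gradient with entries in $[-L,L]$. Set $b_j=L$, and give row $j$ its own $g$ variables, with coefficients $1,2,\ldots,2^{g-1}$ and zero cost. Then $Ax-b$ can represent any such gradient.

The value of a piece at $\lambda=0$ is an integer multiple of $\rho^{L+1}$ and has absolute value less than $2L$. The integer in question has absolute value less than $(4L)^{L+2}/2$. Its two's complement expansion therefore represents the value as $-cx$, using $(L+2)g$ further variables whose columns in $A$ are zero.

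In all, this takes $(m+L+2)g\le n$ variables, and any others are fixed at zero. Let the hidden constraints select the vectors that represent present pieces. Then $v(\mathrm{PR}_\lambda)=-F(\lambda)$, and the zero piece is feasible in (P).

Answer calls as in Sec. 3.4, with a single level, omitting Step 3 and declaring the exposure finished when all $m$ strings are complete. The zero piece and the pieces for exposed prefixes are confirmed. The pieces for proper extensions of the current prefixes, together with the constant, are open.

While some string is incomplete, Lemma 1.B shows that the leader exceeds $2L\gamma$, and that an open leader belongs to a child of a current prefix. Thus all answers are correct, have $v(\mathrm{PR}_\lambda)<0$, and do not depend on $\omega$. Inequality (6) holds as before.

Finishing requires $mL$ draws, so it has probability at most $2T/(mL)\le1/4$ for the stated number $T$ of calls. The argument that concluded Sec. 3.4 now gives (i) and (ii). QED

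In particular, with $m=\lfloor n/(4\log_2n)\rfloor$, a pure 0-1 program can require $\Omega(n^2/\log^2n)$ relaxations.

## 5. CONCLUSION

Geoffrion's theorem guarantees a relaxation that attains the convex hull bound. In the model of Sec. 1.2, with $m\ge2$ and $p\ge\max\{5,3\log_2m\}$, reaching one takes $\Theta(m^2p)$ relaxations in the worst case. Randomization, knowledge of the optimal value, and the multipliers of the ordinary LP relaxation all leave this order unchanged.

The results have limits. They concern exact attainment, and the difficult instances use very small coefficients. The lower bounds do not cover methods that inspect the hidden constraints or optimize other objectives over $X$. The rule of Theorem 1.A economizes on relaxations only, and its other computations may take exponential time.

Two gaps remain. For $2\log_2m<p<3\log_2m$, our bounds can differ by a factor $O(\log m)$, although they agree in order once $p\ge(2+\varepsilon)\log_2m$ for fixed $\varepsilon>0$. For pure 0-1 programs in the range of Theorem 2, the number of relaxations lies between $\Omega(mn/\log n)$ and $O(m^2n)$. We have not determined whether the second factor of $m$ is needed there.
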